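\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{formal}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\KL}{\mathbf{d}_{\mathrm{KL}}}
\newcommand{\TV}{\mathbf{d}_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\AM}{\mathsf{AM}}
\newcommand{\MA}{\mathsf{MA}}
\newcommand{\Even}{\mathrm{EVEN}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sm}{sum}

\title{The Computational Limits of Epistemic Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An epistemic neural network (ENN) makes joint predictions by drawing a random index and then labeling each input separately.
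De Finetti's theorem suggests that this interface is fully general.
We show that it is not, once computation is counted.
We construct binary classification problems in which exact Bayesian inference takes polynomial time and incurs a joint log-loss of at most $\sqrt{2\tau}$ bits on batches of $\tau$ inputs.
Unless the polynomial hierarchy collapses, \textit{every} ENN of polynomial size incurs $\tau-o(1)$ bits, the loss of flipping coins.
This covers epinets, ensembles and Bayesian neural networks, however they are trained.
We then identify exactly when the interface is general: every prior with efficiently samplable joint predictions has an efficient ENN if and only if $\NEXP\subseteq\Ppoly$.
Finally, we show that dyadic sampling, the usual test of joint predictions, cannot reveal this gap.
\end{abstract}

\section{Introduction}

Consider three images with unknown binary labels, and suppose we know only that an even number of the labels equal one.
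Each label looks like a fair coin, but any two determine the third.
A model can express this in two ways.
A \textit{sequence model} predicts one label at a time, and reads the earlier images and labels as it goes.
An \textit{epistemic neural network} (ENN) first draws a random index $z$, here two bits, and then labels each image using only that image and $z$.

For three images the choice does not matter.
With exponentially many possible inputs, tied together by overlapping relations, the two models face different jobs.
The sequence model has to be consistent only on the inputs it is shown.
The ENN does not know which inputs will appear together, so each index must describe an entire plausible environment.

\citet{enn} proposed the ENN as a general interface for joint prediction.
They proved that it strictly extends Bayesian neural networks (BNNs), and showed empirically that one design, the epinet, greatly improves the tradeoff between computation and joint log-loss.
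The case for generality rests on de Finetti's theorem, which says nothing about computation.
This leaves a basic question.
If the right joint predictions can be computed efficiently at all, can an efficient ENN make them?

In this paper, \textbf{we show that exact Bayesian inference can be easy while every efficient ENN predicts no better than coin flipping}.
Table~\ref{tab:preview} previews the result, which we state in Section~\ref{sec:versus}.
The gap appears with three inputs, and grows to nearly the whole loss as batches get larger.
It holds for every architecture and reference distribution, with unlimited training.

\begin{table}[ht]
\centering
\caption{Joint log-loss in bits on the problems of Theorem~\ref{thm:main}. The ENN row assumes that the polynomial hierarchy does not collapse.}
\label{tab:preview}
\medskip
\begin{tabular}{lccc}
\toprule
agent & $\tau=3$ & $\tau=10$ & $\tau=r(r+1)/2$\\
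\midrule
exact Bayes, in polynomial time & $\le 2$ & $\le 4$ & $\le r$\\
any ENN of polynomial size & $\ge 3-o(1)$ & $\ge 10-o(1)$ & $\ge \tau-o(1)$\\
coin flipping & $3$ & $10$ & $\tau$\\
\bottomrule
\end{tabular}
\end{table}

A result of this kind needs a complexity assumption, and we find the weakest one.
If $\NEXP\subseteq\Ppoly$, meaning that nondeterministic exponential time has polynomial-size circuits, then small ENNs match every prior whose joint predictions can be sampled efficiently.
If not, as is widely believed, then on some such priors they are no better than coin flipping.

We also show where ENNs suffice.
An efficient Bayesian sequence model can be converted to an efficient ENN if the environment carries a polynomial amount of information, or if test batches come from dyadic sampling.
So the limitation is invisible to the benchmark on which ENNs have been compared.

\section{Related work}

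\citet{wen} established the role of joint predictions in decisions, and \citet{dyadic} introduced dyadic sampling to evaluate them.
Ensembles, BNNs, epinets and latent neural processes \citep{garnelo} all form such predictions by sampling a function.
Another line of work uses sequence models and represents no function at all \citep{muller,fong,ye}.
For a fixed list of outputs, latent variable models are at least as powerful as sequence models, and can be more so \citep{lin}.
Our separation runs the other way, because an ENN must choose its index before the inputs are known.

\citet{freer} proved a computable de Finetti theorem, which removes the state from a sampler of exchangeable sequences but gives no bound on cost.
\citet{ggn} and \citet{bw} studied implementations of huge random objects without and with state.
Two earlier obstructions are related to ours.
A feature map cannot in general be built from black-box access to a kernel alone \citep{bbv}, and there is evidence that some efficiently decidable equivalence relations have no efficient complete invariant \citep{fg}.

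Our lower bounds build on zero-knowledge probabilistically checkable proofs (PCPs), which are long random strings whose local views are easy to simulate \citep{kpt,gos24,gos25}.
We read such a string as an environment, and its simulator as a Bayesian predictor.
The closest earlier results show that, for hard languages, these strings cannot be efficiently generated as small circuits \citep{ims,mx}.
Those results concern circuits that implement the proof system against all efficient observers.
We rule out any gain in log-loss, on as few as three labels, for priors that admit exact inference, and we prove a converse.

Many of our tools are borrowed.
The idea that a small circuit for a PCP is itself a short proof goes back to \citet{bfl}, as does the line test we use.
Hiding a value as the sum of a random polynomial is due to \citet{cfs}, the vanishing polynomial in Lemma~\ref{lem:inference} follows \citet{aw}, and the linear algebra there is a case of succinct constraint detection \citep{bcfgrs}.
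Our parity tests follow \citet{hastad} and \citet{khot}.
Our batches combine the graph test of \citet{st} with the direct sums of \citet{chan}.
The positive results use the principle that conditioning on a few examples removes correlations \citep{montanari,rt}.

\section{Two interfaces for joint prediction}
\label{sec:interfaces}

An \textit{environment} $g$ assigns to each input $x$ the probability $g(x)$ that its label is one.
Labels are independent given $g$.
For a batch of inputs $x_{1:\tau}$, a prior over environments determines the \textit{Bayes prediction}
\[
P_{1:\tau}(y_{1:\tau})=\E_g\prod_{t=1}^\tau g(x_t)^{y_t}\,(1-g(x_t))^{1-y_t}.
\]
An ENN draws an index $z$ from a reference distribution and outputs a probability $f(x,z)$ for each input.
As in \citet{enn}, with the softmax absorbed into $f$, its joint prediction is
\[
\hat P_{1:\tau}(y_{1:\tau})=\E_z\prod_{t=1}^\tau f(x_t,z)^{y_t}\,(1-f(x_t,z))^{1-y_t}.
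\]
The choice $z=g$ makes the two equal, so the only question is cost.

\subsection{Evaluating cost and performance}

An ENN has \textit{size} $S$ if its index consists of at most $S$ fair bits and $f(x,z)$ is computed, as a binary fraction, by a Boolean circuit with at most $S$ gates.
Any model whose parameters, index sampler and forward pass use polynomial resources on a digital computer has polynomial size.
We do not charge for finding the circuit, so training is free.

A \textit{family} consists of a set $L$ of strings and a prior for each $\varphi\in L$.
We write $n$ for the length of $\varphi$, and inputs are bit strings of length $\poly(n)$.
The family is \textit{tractable} if one algorithm computes $P_{1:\tau}(y_{1:\tau})$ exactly from $(\varphi,x_{1:\tau},y_{1:\tau})$ in time $\poly(n,\tau)$.
Ratios of these numbers give the posterior predictive after any dataset, so a tractable family has an efficient and exactly Bayesian sequence model.
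The family is \textit{samplable} if, for every polynomial bound on $\tau$, some polynomial-time algorithm takes $(\varphi,x_{1:\tau})$ and draws labels within total variation $2^{-n}$ of $P_{1:\tau}$.
Every tractable family is samplable.

A \textit{test distribution of order $\tau$} is a polynomial-time algorithm that takes $\varphi$ and draws a batch $x_{1:\tau}$, independently of $g$.
The \textit{joint log-loss} is $-\E\ln\hat P_{1:\tau}(y_{1:\tau})$, averaged over the batch, the environment and the labels.
It exceeds the loss of the Bayes prediction by $\E\,\KL(P_{1:\tau}\|\hat P_{1:\tau})$.
Coin flipping has loss $\tau\ln2$.

\subsection{ENNs versus sequence models}
\label{sec:versus}

Our main result separates the two interfaces.
We describe the construction in Section~\ref{sec:prior} and give the proof in Appendices~\ref{app:inference}--\ref{app:loss}.

\begin{theorem}
\label{thm:main}
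There is a tractable family, with a test distribution of order $\tau=r(r+1)/2$ for each $2\le r\le n$, such that the following hold.
\begin{enumerate}
\item The Bayes prediction has joint log-loss at most $r\ln2$.
\item Unless the polynomial hierarchy collapses, for every polynomial $S$ there are infinitely many $\varphi\in L$ at which, for all $r$, every ENN of size $S(n)$ has joint log-loss at least $\tau\ln2-1/S(n)$.
\end{enumerate}
\end{theorem}

The proof turns any ENN that beats coin flipping into a short interactive proof that a formula has an even number of satisfying assignments.
The reduction is polynomial in the size of the ENN.
So if, for some $c>0$, that problem has no Arthur--Merlin protocol running in time $2^{n^c}$, the bound extends to ENNs of size $2^{n^{c/2}}$.

One might hope to remove the assumption.
The next result, formalized and proved in Appendix~\ref{app:dichotomy}, shows that this would settle a major open problem in circuit complexity.

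\begin{theorem}
\label{thm:dichotomy}
{\rm [informal]} If $\NEXP\subseteq\Ppoly$, every samplable family has polynomial-size ENNs with exponentially small excess joint log-loss on all batches.
Otherwise, for every fixed $r$ and $\epsilon$, some samplable family exhibits the gap of Theorem~\ref{thm:main} up to $\epsilon$.
\end{theorem}

\section{The parity prior}
\label{sec:prior}

This section describes the priors of Theorem~\ref{thm:main}.
They are linear models modulo two: each label is a parity of a few entries of a long hidden string, which is uniform on an affine subspace.
The string is a masked proof of a statement that is hard to certify.

\subsection{Hidden tables}
\label{sec:tables}

Let $L=\Even$ be the set of 3CNF formulas with an even number of satisfying assignments.
Fix a formula $\varphi$ of length $n$ with $m\le n$ variables.
Let $\F$ be the field with $q$ elements, where $q$ is the least power of two with $q\ge384n^3$.
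Multiplying the indicator polynomials of the clauses gives a polynomial $\Phi$ over $\F$, of degree at most $n$ in each variable, that agrees with $\varphi$ on $\{0,1\}^m$.
For each string $\sigma\in\F^i$ with $0\le i\le m$, put
\[
w^*_\sigma=\sum_{b\in\{0,1\}^{m-i}}\Phi(\sigma,b).
\]
Then $\varphi\in\Even$ exactly when $w^*_\emptyset=0$.

We write the sumcheck protocol of \citet{lfkn} as a linear system.
Fix $\Gamma\subset\F$ of size $n+1$ containing $0$ and $1$, with Lagrange polynomials $(\Lambda_s)_{s\in\Gamma}$.
For each $\rho\in\F^m$, take the $2m+2$ equations
\begin{equation}
\label{eq:system}
w_\emptyset=0,\qquad w_\rho=\Phi(\rho),\qquad w_\sigma=w_{\sigma0}+w_{\sigma1},\qquad w_{\sigma t}=\sum_{s\in\Gamma}\Lambda_s(t)\,w_{\sigma s},
\end{equation}
where $\sigma t$ ranges over the nonempty prefixes of $\rho$.
The vector $w^*$ satisfies all but the first, and satisfies the first when $\varphi\in\Even$.
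Write equation $j$ of this system as $\sum_\sigma c_{j\sigma}w_\sigma=b_j$.
It involves at most $n+2$ unknowns.

The values $w^*_\sigma$ are hard to compute, so we hide them.
Let $V$ be the space of polynomials in $X_1,\dots,X_n$ of degree at most two in each variable, and let $e=X_1\cdots X_n$.
For $G\in V$ and $A=(A_1,\dots,A_n)\in V^n$, define
\[
\sm G=\sum_{b\in\{0,1\}^n}G(b),\qquad
D_iG(X)=X_i\,G(X)+(X_i+1)\,G(X+1_i),\qquad
\dv A=\sum_{i=1}^nD_iA_i,
\]
where $1_i$ is the $i$th unit vector.
We have $\sm e=1$, and Appendix~\ref{app:inference} verifies that $\dv A\in V$ and $\sm\dv A=0$.
For $\varphi\in\Even$, draw $\zeta_\sigma\in V^n$ independently and uniformly, and set
\begin{equation}
\label{eq:tables}
Z_\sigma=\underbrace{w^*_\sigma\,e}_{\text{secret}}+\underbrace{\dv\zeta_\sigma}_{\text{mask}},
\qquad\qquad
A_j=\sum_\sigma c_{j\sigma}\,\zeta_\sigma.
\end{equation}
The hidden string $\pi$ lists, in a basis of $\F$ over $\F_2$, the values of all the $Z_\sigma$ and $A_{j,i}$ at all points of $\F^n$.
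These tables satisfy
\begin{equation}
\label{eq:identity}
\dv A_j=b_j\,e+\sum_\sigma c_{j\sigma}Z_\sigma .
\end{equation}

\subsection{Test batches}
\label{sec:batches}

Suppose that for each $\varphi\in L$ we have a random function $g_0$ from strings of length $\poly(n)$, called \textit{probes}, to $\F_2$.
A \textit{parity test} with error $\delta$ and bias $\lambda$ is a polynomial-time algorithm that takes any $\varphi$, in $L$ or not, and draws three probes $a,a',a''$ and a bit $o$ with two properties.
\begin{itemize}
\item If $\varphi\in L$, then $g_0(a)+g_0(a')+g_0(a'')=o$ with probability at least $1-\delta$. Also, some function of $(a,a',a'')$ equals $o$ with probability at least $1-\delta$.
\item If $\varphi\notin L$, then $|\E[(-1)^of_1(a)f_2(a')f_3(a'')]|\le\lambda$ for all functions $f_1,f_2,f_3$ into $[-1,1]$.
\end{itemize}
Appendix~\ref{app:parity} gives a parity test for $\Even$ with error zero, in which each $g_0(a)$ is a parity of $\poly(n)$ bits of $\pi$.

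We can now define the prior.
An input $x$ is a list of at most $2n$ probes together with a vector $\mu\in\F_2^{2n}$.
Its label is
\begin{equation}
\label{eq:label}
g(x)=\langle\mu,\omega\rangle+\sum_{a\text{ in the list}}g_0(a),
\end{equation}
where $\omega\in\F_2^{2n}$ is uniform and independent of $g_0$.
Strings that do not encode an input have label zero.

A test batch has one input for each vertex and each edge of the complete graph on $r$ vertices.
For each pair $i<j$, run the parity test independently to get $(a_{ij},a'_{ij},a''_{ij},o_{ij})$.
The vertex input $x_i$ lists $a_{ij}$ for $j>i$ and $a'_{ji}$ for $j<i$, and has an independent uniform vector $\mu_i$.
The edge input $x_{ij}$ joins the lists of $x_i$ and $x_j$, with the two entries $a_{ij},a'_{ij}$ replaced by $a''_{ij}$, and has the vector $\mu_i+\mu_j$.
When the test has error zero, the labels satisfy
\begin{equation}
\label{eq:relations}
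y_i+y_j+y_{ij}=o_{ij}\qquad\text{for all }i<j,
\end{equation}
so the first $r$ labels determine all the others.

\subsection{How can inference be easy?}

It may seem that a Bayesian predictor has to compute $w^*$.
However, for any set of fewer than $2^n$ points, there is a polynomial $W\in V$ that vanishes on the set and has $\sm W=1$.
A change of variables replaces $e$ by $W$ in \eqref{eq:tables}, after which the secret does not appear in any entry that is read.
Prediction then reduces to Gaussian elimination.

The polynomial $W$ depends on the whole batch.
A sequence model can use it, since it sees the inputs together.
An ENN cannot, and in effect must write out complete tables for each index.
Tables that pass the local checks exist only if $\varphi\in\Even$, so a successful ENN is a certificate of that fact.

\section{When ENNs suffice}

The parity prior has two notable features.
The environment carries an exponential amount of information, and the inputs in a batch are distinct but related.
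The following result, formalized and proved in Appendix~\ref{app:positive}, shows that the gap disappears if either feature is removed.

\begin{theorem}
\label{thm:positive}
{\rm [informal]} A tractable family has polynomial-size ENNs with small excess joint log-loss if the environment has polynomial entropy, or if batches are drawn by i.i.d.\ or dyadic sampling.
\end{theorem}

In both cases the index is a dataset imagined by the sequence model.
Theorem~\ref{thm:positive} applies to the parity prior itself.
\textbf{On that prior, a small ENN is nearly optimal under dyadic sampling, and yet no small ENN beats coin flipping on the batches of Section~\ref{sec:batches}.}

\section{Conclusion}

This paper determines whether the ENN is a computationally general interface for joint prediction.
It is general exactly when $\NEXP\subseteq\Ppoly$.
Under a standard assumption, there are problems where exact inference is efficient and small ENNs gain nothing over coin flipping.
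Our hard priors are engineered, and the results do not conflict with the empirical success of the epinet.
They show that no further work on architectures or training can make an epistemic index suffice for every problem.
Whether a similar gap arises for commonly used priors, such as Gaussian processes with learned kernels, remains open.

\appendix

\section{Results from complexity theory}

We state without proof the published results that we use.
A language is in $\MA$ if membership has polynomial-length proofs that can be checked in randomized polynomial time.
It is in $\AM$ if it has a polynomial-time interactive proof with public coins and a constant number of rounds \citep{bm}.

\begin{fact}[\citealp{toda}]
\label{fact:toda}
$\mathsf{PH}\subseteq\mathsf{BP}\cdot\oplus\mathsf{P}$.
Since $\Even$ is complete for $\oplus\mathsf P$ and $\mathsf{BP}\cdot\AM=\AM\subseteq\Pi_2^p$, the polynomial hierarchy collapses if $\Even\in\AM$.
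\end{fact}

\begin{fact}[\citealp{gs}]
\label{fact:gs}
Given a circuit $C$ and rationals $\theta,\eta>0$, an $\AM$ protocol, running in time polynomial in the input length and $1/\eta$, accepts if $\Pr[C=1]\ge(1+\eta)\theta$ and rejects if $\Pr[C=1]\le\theta$.
\end{fact}

In a \textit{projection game}, two players who cannot communicate receive random questions, and each answer of the first is accepted together with at most one answer of the second.
The \textit{value} is the largest possible probability of acceptance.

\begin{fact}[\citealp{rao,ds}]
\label{fact:repetition}
If a projection game has value at most $1-\gamma$, its $t$-fold parallel repetition has value at most $(1-\gamma^2/16)^t$.
\end{fact}

\begin{fact}[\citealp{ikw}; see also \citealp{williams}]
\label{fact:ikw}
$\NEXP\subseteq\Ppoly$ if and only if $\NEXP=\MA$.
In that case, for every exponential-time verifier, each input that has an accepted witness has one that is the truth table of a polynomial-size circuit.
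\end{fact}

\begin{fact}[{\citealp[Theorem~1, with Definition~2.11]{gos25}}]
\label{fact:gos}
Every $L\in\NEXP$ has a randomized polynomial-time verifier that reads $O(1)$ bits of an exponentially long string, nonadaptively, with the following properties.
If $\varphi\notin L$, every string is rejected with probability at least $1/2$.
If $\varphi\in L$, there is a random string $\pi$ that is always accepted, and the joint distribution of any polynomially many of its bits can be sampled in polynomial time from $\varphi$ and their positions.
\end{fact}

Facts~\ref{fact:ikw} and~\ref{fact:gos} are used only for Theorem~\ref{thm:dichotomy}.
When we sample from a list using fair bits, we pad it by repetition to a power of two.
This reduces the probability of each entry by at most a factor of two.

\section{Exact inference}
\label{app:inference}

We begin with the operator $D$ in one variable $t$.
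In characteristic two,
\[
D1=1,\qquad Dt=1,\qquad Dt^2=t^2+t+1.
\]
So $D$ preserves degree at most two, and $DG(0)=DG(1)$.
It follows that $\dv$ maps $V^n$ into $V$ and that $\sm\dv A=0$.

Define two more linear maps in one variable by $EG=(G(0)+G(1))\,t$ and by $J1=1$, $Jt=0$, $Jt^2=t^2+1$.
Checking on $1,t,t^2$ gives $DJ=\mathrm{id}+E$.
Let $E_i$ and $J_i$ act on the variable $X_i$, and define $K:V\to V^n$ by $(KG)_i=E_1\cdots E_{i-1}J_iG$.
Maps acting on different variables commute, so the following sum telescopes:
\begin{equation}
\label{eq:homotopy}
\dv KG=\sum_{i=1}^nE_1\cdots E_{i-1}(\mathrm{id}+E_i)G=G+(\sm G)\,e.
\end{equation}

\begin{lemma}
\label{lem:inference}
Let $\varphi\in\Even$.
Any $N$ entries of the tables \eqref{eq:tables} are uniformly distributed on an affine subspace of $\F^N$, which can be computed from $\varphi$ and the positions in time $\poly(n,N)$.
\end{lemma}

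\begin{proof}
Let $Q\subseteq\F^n$ be the set of points at which some table is read, and let $Q^+$ consist of $Q$ and its shifts by the unit vectors.
A uniform element of $V$, restricted to $Q^+$, is uniform on the subspace $U_n\subseteq\F^{Q^+}$ defined by
\[
U_0=\mathrm{span}\{1\},\qquad U_i=U_{i-1}+X_iU_{i-1}+X_i^2U_{i-1}.
\]
Each $U_i$ has dimension at most $|Q^+|$, so Gaussian elimination finds a basis in polynomial time.
It therefore suffices to write the entries as an efficiently computable affine function of the restrictions to $Q^+$ of $\poly(n,N)$ independent uniform elements of $V$.

If $|Q|\ge2^n$, equation \eqref{eq:tables} does this, because $N\ge2^n$ leaves time to compute each required $w^*_\sigma$ by direct summation.

Otherwise, choose $|Q|+1$ points $b\in\{0,1\}^n$, and let $\delta_b$ be the multilinear polynomial that is one at $b$ and zero on the rest of $\{0,1\}^n$.
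Some nontrivial combination $\sum_b\alpha_b\delta_b$ vanishes on $Q$.
Scale it so that $\alpha_{b_0}=1$ for some $b_0$, and put
\[
W=\delta_{b_0}\sum_b\alpha_b\delta_b,\qquad \xi=K(e+W).
\]
Then $W\in V$ vanishes on $Q$ and $\sm W=1$.
By \eqref{eq:homotopy}, $\dv\xi=e+W$.
The polynomial $e+W$ is a sum of $|Q|+2$ products of univariate polynomials, and each component of $K$ acts on a product factor by factor.
Hence $\xi$ can be evaluated in polynomial time.

The variables $\zeta'_\sigma=\zeta_\sigma+w^*_\sigma\xi$ are again independent and uniform.
Substituting in \eqref{eq:tables}, and using $\sum_\sigma c_{j\sigma}w^*_\sigma=b_j$, gives
\[
Z_\sigma=w^*_\sigma W+\dv\zeta'_\sigma,\qquad A_j=b_j\,\xi+\sum_\sigma c_{j\sigma}\zeta'_\sigma.
\]
On $Q$ the term $w^*_\sigma W$ vanishes, and what remains has the required form.
\end{proof}

\section{Checking the tables}
\label{app:checks}

The \textit{line test in direction $i$} for a table $T$ draws a uniform point $X$ and independent uniform $t_0,\dots,t_3\in\F$.
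It reads $T$ at the four points obtained by setting $X_i$ to $t_0,\dots,t_3$, and passes if the values fit a univariate polynomial of degree at most two.
The next lemma is a version of the analysis of \citet{bfl}.
We include a proof for completeness.
Distance means the fraction of points at which two tables differ.

\begin{lemma}
\label{lem:line}
If $T:\F^n\to\F$ has distance more than $1/(10n)$ from $V$, the line test in some direction fails with probability at least $\theta=1/(1600n^4)$.
\end{lemma}

\begin{proof}
For $\ell\le n$, let $V_\ell$ be the analogue of $V$ in $\ell$ variables.
For $T:\F^\ell\to\F$, let $\Delta(T)$ be the sum of the failure probabilities over all directions.

We first show that if $T$ has distance $d\le1/2$ from some $G\in V_\ell$, then $d\le128n^2\Delta(T)$.
Let $B=\{T\ne G\}$, and let $\beta_i$ be the density of $B$ on a random line in direction $i$.
The test fails if the point at $t_0$ lies in $B$ and the other three are distinct and outside $B$.
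So it fails with probability at least $\E[\beta_i(1-\beta_i)^3]-3d/q$.
By the Efron--Stein inequality, and the bound $s\le1/(4n)+16n^2s^3$ for $s\ge0$,
\[
\frac d2\le d(1-d)\le\sum_i\E[\beta_i(1-\beta_i)]\le\frac d4+16n^2\Big(\Delta(T)+\frac{3nd}q\Big)\le\frac{3d}8+16n^2\Delta(T).
\]
This gives the claim.

Next we show, by induction on $\ell$, that if $\Delta(T)\le(2n-\ell)\theta$ then $T$ is within $128n^2\Delta(T)$ of $V_\ell$.
The case $\ell=0$ is trivial.
Call $t\in\F$ good if the slice $T(\cdot,t)$ has $\Delta\le(2n-\ell+1)\theta$.
By Markov's inequality, at least a fraction $1/(2n)$ of $\F$ is good.
So $t_1,t_2,t_3$ are good and distinct with probability at least $1/(16n^3)$.
Fix such a triple for which the test in direction $\ell$ fails with conditional probability at most $16n^3\cdot2n\theta$.
By induction, each of the three slices is within $256n^3\theta$ of an element of $V_{\ell-1}$.
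Interpolating these elements in the last variable gives $G\in V_\ell$ at distance at most $32n^4\theta+768n^3\theta\le1/2$ from $T$.
The first claim completes the induction.

If every direction fails with probability less than $\theta$, then $\Delta(T)\le n\theta$, and the distance from $V$ is at most $128n^3\theta<1/(10n)$.
\end{proof}

A \textit{check} draws a uniform $\rho\in\F^m$ and a random equation $j$ among those in \eqref{eq:system}.
It runs the line test in every direction on each $A_{j,i}$ and on each $Z_\sigma$ with $c_{j\sigma}\ne0$.
It also verifies \eqref{eq:identity} at a uniform point.

\begin{lemma}
\label{lem:check}
A check reads $\poly(n)$ bits, and the values it accepts form a nonempty affine space over $\F_2$.
If $\varphi\in\Even$, the tables \eqref{eq:tables} always pass.
If $\varphi\notin\Even$, arbitrary tables fail with probability $\Omega(n^{-5})$.
\end{lemma}

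\begin{proof}
All the conditions are affine.
Any single equation $j$ has a solution, and using that solution in \eqref{eq:tables} gives tables that pass every check for $j$.
This proves the first two statements.

Let $\varphi\notin\Even$, so that $w^*_\emptyset=1$.
We claim that every vector $w$ violates a random equation with probability $\Omega(1/n)$.
If all the equations for $\rho$ hold, then $w_\emptyset\ne w^*_\emptyset$ and $w_\rho=w^*_\rho$.
So some prefix $\sigma t$ of $\rho$ has $w_\sigma\ne w^*_\sigma$ and $w_{\sigma t}=w^*_{\sigma t}$.
The polynomial $\sum_{s\in\Gamma}(w_{\sigma s}+w^*_{\sigma s})\Lambda_s$ then vanishes at $t$.
It is nonzero, since its values at $0$ and $1$ add to $w_\sigma+w^*_\sigma$.
It has degree at most $n$ and depends only on $\sigma$.
So this event has probability at most $mn/q\le1/2$ over $\rho$, which proves the claim.

Now take arbitrary tables.
Let $\tilde Z_\sigma$ and $\tilde A_{j,i}$ be nearest elements of $V$, and put $w_\sigma=\sm\tilde Z_\sigma$.
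Condition on an equation $j$ that $w$ violates.
If one of the tables for $j$ has distance more than $1/(10n)$ from $V$, the check fails with probability at least $\theta$ by Lemma~\ref{lem:line}.
Otherwise, note that \eqref{eq:identity} is false for the nearest polynomials, because applying $\sm$ would give equation $j$.
Both sides have total degree at most $2n$, so they agree on at most a fraction $2n/q\le1/4$ of points.
Verifying \eqref{eq:identity} reads at most $5n$ entries, each at a uniformly distributed point, so all of them match the nearest polynomials with probability at least $1/2$.
The check then fails with probability at least $1/4$.
\end{proof}

\section{From checks to parity tests}
\label{app:parity}

Consider any randomized check that reads $M$ bits and, for $\varphi\notin L$, rejects every string with probability at least $\gamma$.
It defines a projection game.
The first player receives the check and must answer with values that it accepts.
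The second receives a random one of its positions and answers with a bit.
They win if they agree at that position.
A deterministic strategy for the second player is a string, so for $\varphi\notin L$ the value is at most $1-\Omega(\gamma/M)$.

In the $t$-fold repetition, write $u$ and $v$ for the two questions, and $\pi_u$ and $\pi_v$ for the bits of $\pi$ at their positions.
Let $\mathcal A_u$ be the set of accepted answers to $u$, and let $p_{uv}:\mathcal A_u\to\F_2^t$ be the projection.
If $\pi$ passes every check, then $\pi_u\in\mathcal A_u$ and $p_{uv}(\pi_u)=\pi_v$.
Write $\mathrm{val}$ for the value of the repeated game.

\begin{lemma}
\label{lem:parity}
$\Even$ has a parity test with error $0$ and bias $2^{-n^2}$ in which every $g_0(a)$ is a parity of $\poly(n)$ bits of the hidden string $\pi$, at efficiently computable positions.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:check} and Fact~\ref{fact:repetition}, some $t=\poly(n)$ gives $\mathrm{val}\le4^{-n^2}$ for $\varphi\notin\Even$.
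The probes are pairs $(u,\beta)$ and $(v,\alpha)$, with
\[
g_0(u,\beta)=\langle\beta,\pi_u\rangle,\qquad g_0(v,\alpha)=\langle\alpha,\pi_v\rangle.
\]
The set $\mathcal A_u\subseteq\F_2^{tM}$ is a nonempty affine space.
From $u$, compute an affine map $R_u:\F_2^{tM}\to\mathcal A_u$ that fixes each point of $\mathcal A_u$.
Write $p_{uv}(R_u(s))=\Pi s+s_0$ with $\Pi$ linear.
The test draws $(u,v)$ from the game, draws uniform $\alpha$ and $\beta$, and outputs
\[
a=(u,\beta),\qquad a'=(v,\alpha),\qquad a''=(u,\beta+\Pi^\top\alpha),\qquad o=\langle\alpha,s_0\rangle.
\]
The bit $o$ is a function of the probes.
For $\varphi\in\Even$ we have $\pi_v=\Pi\pi_u+s_0$, so the error is zero.

For $\varphi\notin\Even$, fix $u$ and $v$, and let $F_1=f_1(u,\cdot)$, $F_2=f_2(v,\cdot)$ and $F_3=f_3(u,\cdot)$.
Expanding in Fourier series over $\F_2$,
\[
\E_{\alpha,\beta}\big[(-1)^oF_1(\beta)F_2(\alpha)F_3(\beta+\Pi^\top\alpha)\big]=\sum_s\hat F_1(s)\,\hat F_3(s)\,\hat F_2(\Pi s+s_0).
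\]
By Cauchy--Schwarz and Parseval, the square of this is at most $\sum_s\hat F_3(s)^2\hat F_2(\Pi s+s_0)^2$.
Let the first player answer $R_u(s)$ with probability $\hat F_3(s)^2$, and let the second answer $s'$ with probability $\hat F_2(s')^2$, with any remaining probability assigned arbitrarily.
Given $(u,v)$, they win with probability at least this sum.
Averaging and applying Jensen's inequality bounds the bias by $\sqrt{\mathrm{val}}$.
\end{proof}

\section{From parity tests to log-loss}
\label{app:loss}

Take any parity test with error $\delta\le1/4$ and bias $\lambda$, and form the prior and batches of Section~\ref{sec:batches}.
Let $k=\tau-r$ be the number of edges.
The \textit{pass probability} $p$ of an ENN is the probability that labels drawn from its joint prediction, on a random batch, satisfy all $k$ relations \eqref{eq:relations}.
It is defined whether or not $\varphi\in L$.
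It is the acceptance probability of a circuit that can be built in polynomial time from $\varphi$, $r$ and the ENN.

\begin{lemma}
\label{lem:loss}
Let $2\le r\le n$ and $\epsilon>0$, and let $h_2$ be the binary entropy in nats.
\begin{enumerate}
\item[(a)] If $\varphi\in L$, the Bayes prediction has joint log-loss at most $r\ln2+k\,h_2(2\delta)$.
\item[(b)] If $\varphi\notin L$, every ENN has $p\le2^{-k}+\lambda$.
\item[(c)] If $\varphi\in L$, every ENN with $p\le2^{-k}(1+\epsilon/2)$ has joint log-loss at least $\tau\ln2-\epsilon/2-\tau^2\delta-n2^{-n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The loss is the entropy of the labels given the inputs.
The vertex labels contribute at most $r\ln2$.
By \eqref{eq:label},
\[
y_i+y_j+y_{ij}=g_0(a_{ij})+g_0(a'_{ij})+g_0(a''_{ij}),
\]
and this bit can be predicted from the inputs with error at most $2\delta$.
By Fano's inequality, each edge adds at most $h_2(2\delta)$.

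(b) For labels $\hat y$ drawn from the ENN,
\[
p=2^{-k}\sum_{\mathcal E}\E\prod_{ij\in\mathcal E}(-1)^{\hat y_i+\hat y_j+\hat y_{ij}+o_{ij}},
\]
where $\mathcal E$ ranges over sets of edges.
The expectation for the empty set is one.
Otherwise, pick $ij\in\mathcal E$ and condition on $z$, the vectors $\mu_1,\dots,\mu_r$, and the tests for all other edges.
Averaging over the labels turns the product into $\pm(-1)^{o_{ij}}$ times a product of terms $1-2f(x,z)$, over some of the inputs $x$ in the batch.
Each input depends on at most one of the three remaining probes.
Indeed, $x_{ij}$ depends on $a''_{ij}$, the other inputs involving $i$ depend on $a_{ij}$, and the other inputs involving $j$ depend on $a'_{ij}$.
So the product has the form $(-1)^{o_{ij}}f_1(a_{ij})f_2(a'_{ij})f_3(a''_{ij})$, and its expectation is at most $\lambda$.

(c) Let $d=(y_i+y_j+y_{ij}+o_{ij})_{i<j}$ be the discrepancy of the true labels.
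Given the batch and the bits $o_{ij}$, let $Q$ be the distribution of the discrepancy under $\hat P_{1:\tau}$, so that $p=\E\,Q(0)$.
The vector $d$ does not depend on $\omega$.
With probability at least $1-2^{-n}$, the vectors $\mu_1,\dots,\mu_r$ are linearly independent.
In that case, as $\omega$ varies, the labels are uniform on the $2^r$ strings with discrepancy $d$.
By Jensen's inequality, the loss averaged over $\omega$ is then at least $r\ln2-\ln Q(d)$.
In every case it is at least $-\ln Q(d)$.
Hence the joint log-loss is at least
\[
r\ln2-n2^{-n}-\E\ln Q(d).
\]
Let $p_0=\Pr[d=0]\ge1-k\delta$.
We drop the nonnegative contribution of $d\ne0$, apply Jensen's inequality conditioned on $d=0$, and use $p_0\ln p_0\ge p_0-1$:
\[
-\E\ln Q(d)\ge p_0\ln\frac{p_0}p\ge p_0\Big(k\ln2-\frac\epsilon2\Big)-(1-p_0)\ge k\ln2-\frac\epsilon2-k(k+1)\delta.
\]
The result follows since $k(k+1)\le\tau^2$.
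\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $L=\Even$ and the parity test of Lemma~\ref{lem:parity}.
The labels of any $\tau$ inputs are a known $\F_2$-linear function of $\omega$ and of $\tau\cdot\poly(n)$ table entries.
By Lemma~\ref{lem:inference}, they are uniform on an affine subspace of $\F_2^\tau$ that can be computed in time $\poly(n,\tau)$.
So the family is tractable.
Part~1 is Lemma~\ref{lem:loss}(a) with $\delta=0$.

Suppose that part~2 fails for a polynomial $S$, and put $\epsilon=1/S(n)$.
Then every sufficiently long $\varphi\in\Even$ has an $r$ and an ENN of size $S(n)$ with loss below $\tau\ln2-\epsilon$.
By Lemma~\ref{lem:loss}(c), this ENN has $p>2^{-k}(1+\epsilon/2)$.
For sufficiently long $\varphi\notin\Even$, Lemma~\ref{lem:loss}(b) and $k\le n^2/2$ give $p\le2^{-k}(1+\epsilon/4)$ for every $r$ and every ENN.

So a prover can send $r$ and the ENN, and then establish the lower bound on $p$ by Fact~\ref{fact:gs}.
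Short formulas are decided directly.
Hence $\Even\in\AM$, and the polynomial hierarchy collapses by Fact~\ref{fact:toda}.
\end{proof}

\section{When the interface is general}
\label{app:dichotomy}

\begin{formal}
{\rm [formal]}
\begin{enumerate}
\item[(a)] Suppose that $\NEXP\subseteq\Ppoly$.
For every samplable family and polynomial $S$, every sufficiently long $\varphi\in L$ has an ENN of size $\poly(n)$ with $\KL(P_{1:\tau}\|\hat P_{1:\tau})\le2^{-n/2}$ on every batch with $\tau\le S(n)$.
\item[(b)] Suppose that $\NEXP\not\subseteq\Ppoly$, and fix $r\ge2$ and $\epsilon\in(0,1)$.
There are a samplable family and a test distribution of order $\tau=r(r+1)/2$ on which the Bayes prediction has joint log-loss at most $r\ln2+\epsilon$.
For every polynomial $S$, there are infinitely many $\varphi\in L$ at which every ENN of size $S(n)$ has joint log-loss at least $\tau\ln2-\epsilon$.
\end{enumerate}
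\end{formal}

\begin{proof}[Proof of (a)]
Consider a verifier whose witness is a table of binary fractions $f(x,z)$, with polynomially many index bits and digits.
It goes through all batches with $\tau\le S(n)$.
For each one it computes the joint prediction of the table and, by enumerating random bits, the output distribution of the sampler.
It accepts if the two are always within total variation $2\cdot2^{-n}$.
This takes exponential time.

Every $\varphi\in L$ has an accepted witness.
To see this, draw one environment from the prior for each index, independently, and round its values.
There are $2^{\poly(n)}$ probabilities $P_{1:\tau}(y_{1:\tau})$ to match.
By Hoeffding's inequality and a union bound, polynomially many index bits and digits suffice to match all of them within $2^{-n-S(n)}$.

By Fact~\ref{fact:ikw}, some accepted witness is the truth table of a polynomial-size circuit.
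This gives an ENN within total variation $3\cdot2^{-n}$ of $P_{1:\tau}$ on every batch.
Modify it to output $1/2$ at all inputs with probability $2^{-n}$.
The distance is now at most $4\cdot2^{-n}$, and every label string has probability at least $2^{-n-\tau}$.

The divergence $\KL(P\|\hat P)$ is the sum of the terms $P\ln(P/\hat P)-P+\hat P$.
Such a term is at most $(P-\hat P)\ln(P/\hat P)$ where $P\ge\hat P$, and at most $\hat P-P$ elsewhere.
Therefore, for large $n$,
\[
\KL(P_{1:\tau}\|\hat P_{1:\tau})\le\TV(P_{1:\tau},\hat P_{1:\tau})\,\big(1+(n+\tau)\ln2\big)\le2^{-n/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
Let $L$ be an $\NEXP$-complete language with no strings shorter than $r$.
Form the repeated game of Appendix~\ref{app:parity} from the verifier and the string $\pi$ of Fact~\ref{fact:gos}.
Choose a constant $\delta\in(0,1/4]$ with $\tau^2\delta\le\epsilon/4$ and $\tau h_2(2\delta)\le\epsilon$.
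By Fact~\ref{fact:repetition}, a constant $t$ gives $\sqrt{\mathrm{val}/(2\delta)}\le2^{-\tau}\epsilon/4$ for $\varphi\notin L$.

The checks are no longer affine, so we use the test of \citet{hastad}.
Probes are pairs $(u,\beta)$ and $(v,\alpha)$, where $\beta:\mathcal A_u\to\F_2$ and $\alpha:\F_2^t\to\F_2$ are truth tables of constant size.
Put $g_0(u,\beta)=\beta(\pi_u)$ and $g_0(v,\alpha)=\alpha(\pi_v)$.
Each label \eqref{eq:label} depends on $O(n)$ bits of $\pi$, so the family is samplable.

The test draws $(u,v)$ from the game, uniform $\alpha$, $\beta$ and $o$, and a function $\eta:\mathcal A_u\to\F_2$ whose values are independently one with probability $\delta/2$.
It outputs $o$ and
\[
a=(u,\beta),\qquad a'=(v,\alpha),\qquad a''=(u,\ \beta+\alpha\circ p_{uv}+\eta+o).
\]
If $\mathcal A_u$ is empty, which can happen only for $\varphi\notin L$, it outputs fixed probes and a uniform $o$.
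That case contributes nothing to the bias.

For $\varphi\in L$, the three values of $g_0$ add to $\eta(\pi_u)+o$.
The probes also determine the function $\eta+o$.
By Markov's inequality, its majority value is $o$ with probability at least $1-\delta$.
So the test has error $\delta$.

For $\varphi\notin L$, define $F_1,F_2,F_3$ as in Lemma~\ref{lem:parity}.
For $T\subseteq\mathcal A_u$, let $T'$ be the set of points with an odd number of preimages in $T$ under $p_{uv}$.
It is nonempty when $|T|$ is odd.
Given $(u,v)$, Fourier expansion shows that the expectation defining the bias equals
\[
\sum_{|T|\text{ odd}}\hat F_1(T)\,\hat F_3(T)\,\hat F_2(T')\,(1-\delta)^{|T|}.
\]
By Cauchy--Schwarz and the bound $(1-\delta)^{2|T|}\le1/(2\delta|T|)$, its square is at most
\[
\frac1{2\delta}\sum_{|T|\text{ odd}}\frac{\hat F_3(T)^2\,\hat F_2(T')^2}{|T|}.
\]
Let the players draw sets with probabilities $\hat F_3^2$ and $\hat F_2^2$, and answer with uniform elements of them.
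If they draw $T$ and $T'$, they win with probability at least $1/|T|$.
So the bias is at most $\sqrt{\mathrm{val}/(2\delta)}\le2^{-k}\epsilon/4$.

Lemma~\ref{lem:loss}(a) now bounds the Bayes loss.
Suppose the lower bound fails for a polynomial $S$.
By Lemma~\ref{lem:loss}(c), every sufficiently long $\varphi\in L$ then has an ENN of size $S(n)$ with $p>2^{-k}(1+\epsilon/2)$.
By Lemma~\ref{lem:loss}(b), every ENN has $p\le2^{-k}(1+\epsilon/4)$ when $\varphi\notin L$.
The gap is constant, so a verifier who is given the ENN can detect it by sampling.
Hence $L\in\MA$, and Fact~\ref{fact:ikw} gives $\NEXP\subseteq\Ppoly$, a contradiction.
\end{proof}

\section{ENNs from imagined data}
\label{app:positive}

In this appendix, a \textit{call} is one evaluation of the Bayes probability of a label given a dataset.
We first allow arbitrary reference distributions, and then return to circuits.

\begin{formal}
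{\rm [formal]} Fix any prior on a finite set of inputs.
\begin{enumerate}
\item[(a)] Let $\gamma_N$ be the largest mutual information between $g$ and the labels of $N$ fixed inputs.
There is an ENN whose index consists of fewer than $N$ imagined labels, whose forward pass makes one call, and for which $\KL(P_{1:\tau}\|\hat P_{1:\tau})\le\tau\gamma_N/N$ on every batch.
\item[(b)] Suppose that a batch is formed, independently of $g$, by drawing $\kappa$ anchors i.i.d.\ from some input distribution and selecting $\tau$ inputs among them.
For $\epsilon\in(0,1]$, there is an ENN with excess joint log-loss at most $\epsilon$ whose index sampler and forward pass make $\poly(\kappa,\tau,1/\epsilon)$ calls, on datasets of size $\poly(\kappa,\tau,1/\epsilon)$.
\end{enumerate}
\end{formal}

In (a), $\gamma_N$ is at most the entropy of $g$.
In (b), dyadic sampling has $\kappa=2$ and i.i.d.\ sampling has $\kappa=\tau$.

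\begin{proof}
(a) Choose inputs $\bar x_1,\dots,\bar x_N$ greedily, each maximizing $\I(g;\bar y_{i+1}\mid\bar y_{1:i})$.
These maxima add to at most $\gamma_N$, so for some $i<N$ the maximum is at most $\gamma_N/N$.
Let $z$ have the distribution of $\bar y_{1:i}$, and let $f(x,z)$ be the Bayes probability of label one at $x$ given these data.
Marginalizing over $z$ cannot increase divergence, and the labels are independent given $g$.
Hence
\[
\KL(P_{1:\tau}\|\hat P_{1:\tau})\le\sum_{t=1}^\tau\I(y_t;y_{1:t-1}\mid\bar y_{1:i})\le\sum_{t=1}^\tau\I(y_t;g\mid\bar y_{1:i})\le\frac{\tau\gamma_N}N.
\]

(b) Put $m=\lceil2\tau^2/\epsilon\rceil$ and $N=\lceil2\kappa m/\epsilon\rceil$.
Draw anchors $\bar x_1,\bar x_2,\dots$ i.i.d., and let $Y_i$ be a block of $m$ labels at $\bar x_i$.
Let $H_i$ be the entropy of $Y_{i+1}$ given $\bar x_{1:i+1}$ and $Y_{1:i}$.
By exchangeability $H_i$ is nonincreasing, and it lies in $[0,m]$.
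So some $i<N\kappa$ has $H_i-H_{i+\kappa}\le m/N$.

The index consists of an imagined dataset $\mathcal D=(\bar x_{1:i},Y_{1:i})$ and a $\kappa$-wise independent hash function that assigns a random seed to each input.
At input $x$, the ENN uses the seed of $x$ to draw a block of $m$ labels at $x$ from the Bayes prediction given $\mathcal D$.
It outputs the fraction of ones in the block.

Identify the test anchors with $\bar x_{i+1},\dots,\bar x_{i+\kappa}$.
Given $\mathcal D$ and these anchors, compare the joint distribution of their blocks with the product of its marginals.
The expected divergence is
\[
\sum_{l=0}^{\kappa-1}(H_i-H_{i+l})\le\frac{\kappa m}N\le\frac\epsilon2.
\]
Now keep one block for each distinct anchor, and label the batch by sampling from these blocks without replacement.
Under the joint distribution this produces the Bayes prediction given $\mathcal D$.
Under the product it produces some prediction $P'$, with expected divergence at most $\epsilon/2$ by data processing.

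The ENN draws its blocks from the same product, but samples with replacement.
No position repeats with probability at least $1-\tau^2/(2m)$, so its prediction given $\mathcal D$ is at least $(1-\tau^2/(2m))P'$.
This adds at most $\tau^2/m\le\epsilon/2$ to the divergence.
Marginalizing over $\mathcal D$ completes the proof.
\end{proof}

For a tractable family, these ENNs can be written as circuits of size $\poly(n,\tau,N,1/\epsilon)$, with additional loss at most $\epsilon$.
In (b), fix the imagined anchors at values for which the expected divergence is at most its average, and hash with a random polynomial of degree less than $\kappa$ over a large binary field.
In both parts, let $\eta$ be a power of two in $(\epsilon/4,\epsilon/2]$, and work at a precision that changes each joint probability by at most $\eta2^{-\tau}$.
Then switch to coin flipping with probability $\eta$.
The resulting prediction is at least $(1-\eta)\hat P_{1:\tau}$, so the loss grows by at most $-\ln(1-\eta)\le\epsilon$.

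\end{document}
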